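# Backyards in a Row: Tight Inapproximability of Egalitarian Temporal Voting on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In temporal voting over public chores, one of $m$ projects is selected at each timestep, and the egalitarian goal is to minimize the largest number of selected projects that any of the $n$ agents disapproves. Rounding a linear program gives an $m$-approximation. We ask whether one can do better when objections are local: the agents live along a line, and each project is disapproved by an interval of agents. We show that, for every fixed $m\ge 2$ and $\varepsilon>0$, it is NP-hard to achieve ratio $m-\varepsilon$ on a line. Unless NP has quasi-polynomial-time algorithms, ratio $m$ remains optimal up to an additive $o(1)$ for $m\le(\log n)^{\delta}$, where $\delta>0$ is an absolute constant. We also find the exact threshold when each agent lies in a bounded number of distinct intervals. The problem on a line is equivalent to discrete machine minimization. Assuming $\mathrm P\ne\mathrm{NP}$, our results therefore settle the approximability of this scheduling problem for every fixed number of intervals per job.

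## 1 Introduction

A town stretches along a coastal road. Every week, the council must pick one of a few shortlisted sites for a waste collection point, an open-air market or night-time roadworks. Each site disturbs the households on some stretch of the road, and nobody else. The council would like a calendar under which no household is disturbed too often.

Elkind, Neoh and Teh [2025] model such decisions as *temporal voting over public chores*, and call the council's objective Min-Max. With $m$ projects per timestep, they obtain an $m$-approximation by solving a linear program and selecting the project of largest weight at each timestep. They also show that ratios below $3/2$ are NP-hard to achieve.

Their model lets any set of agents object to a project. However, the "not in my backyard" objections that motivate it come from a project's *neighbors*. One-dimensional structure often makes hard voting problems tractable, and the rounding algorithm makes no use of it. This leads to our question: when objections are local, can we compute fairer outcomes?

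We show that, in the worst case and for any fixed number of projects, we cannot.

### 1.1 Our Contributions

The *backyard* of a project at a timestep is the set of agents who disapprove it. In a *line instance*, the agents are ordered so that all backyards are intervals.

In Section 3, we describe a way to build line instances from layers of constraints.

In Section 4, we apply it to instances where every agent lies in at most $\kappa$ distinct backyards. A matching algorithm gives a $\kappa$-approximation. For every fixed $\kappa\ge2$, we show that any smaller ratio is NP-hard to achieve on a line (Theorem 4.1).

In Section 5, we prove our main result: **for every fixed $m\ge2$ and $\varepsilon>0$, it is NP-hard to approximate Min-Max within $m-\varepsilon$ on line instances with $m$ projects** (Theorem 5.1). This holds even if any two backyards are nested or disjoint, and the backyards at each timestep have equal size. Unless NP has quasi-polynomial-time algorithms, the bound extends to $m\le(\log n)^\delta$, with $\varepsilon=(\log n)^{-\delta}$ (Theorem 5.2).

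In Section 6, we translate these results to discrete machine minimization.

The difficulty in the main result is as follows. In a reduction without geometry, one decision can affect many agents, each of whom checks a different constraint. On a line, a decision reaches only one neighborhood. It must therefore be copied, and an outcome may decide the copies inconsistently. Moreover, the intended outcome needs a way to avoid neighborhoods that are already heavily burdened. We cannot add projects to solve either problem, since a single extra project would leave a gap to the upper bound.

We solve both problems through the placement of the $m$ projects. The placements are rich enough that *every* outcome expresses some value of each variable almost everywhere. They are also sparse enough that the intended outcome can avoid a few overloaded neighborhoods at little cost to the others.

### 1.2 Related Work

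**Temporal Voting and Public Chores.** Fairness across repeated decisions is studied in perpetual voting [Lackner, 2020]. Elkind et al. [2024] consider welfare optimization with approvals, and Elkind et al. [2025] with disapprovals. Cookson et al. [2026] study proportional fairness for public bads. Line instances are the temporal, disapproval-based analogue of the voter-interval domain of Elkind and Lackner [2015].

**Min-Max Selection Without Geometry.** Min-Max is the $0/1$ case of min-max representatives selection. Kasperski et al. [2015] give an $O(\log n/\log\log n)$-approximation for that problem, and rule out ratio $\log^{1-\varepsilon}n$ unless NP has quasi-polynomial-time algorithms. For fixed $m$ and *unrestricted* backyards, hardness of $m-\varepsilon$ follows from work on promise satisfiability, by Austrin et al. [2017] for $m=2$ and Brandts et al. [2021] for larger $m$. Feuerstein et al. [2014] apply the former to scheduling over scenarios. Our contribution is that the entire gap survives on a line.

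**Machine Minimization.** In discrete machine minimization, each of $\ell$ jobs must run in one of its listed time intervals, using as few machines as possible. Randomized rounding [Raghavan and Thompson, 1987] gives ratio $O(\log\ell/\log\log\ell)$. The closest work to ours is by Chuzhoy and Naor [2006], who prove $\Omega(\log\log\ell)$-hardness unless NP problems of size $s$ can be solved in time $s^{O(\log\log\log s)}$. To our knowledge, this is the best published lower bound, and it does not give the threshold for a fixed number of intervals per job. We borrow their idea of placing fresh copies of a constraint system inside the intervals of earlier copies. Better algorithms are known when a job may run anywhere in a single window [Chuzhoy et al., 2004; arXiv:2612.14259]. Our results do not apply to that variant.

## 2 Preliminaries

We write $[z]=\{1,\dots,z\}$, and take logarithms to base $2$.

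An *instance* has agents $N=[n]$, projects $P=\{p_1,\dots,p_m\}$, timesteps $T=[\ell]$, and a disapproval set $D_{ik}\subseteq P$ for each $i\in N$ and $k\in T$. An *outcome* $\mathbf o\in P^\ell$ gives agent $i$ the *disutility* $d_i(\mathbf o)=|\{k:o_k\in D_{ik}\}|$. The Min-Max objective is to minimize $\max_i d_i(\mathbf o)$, and we denote the minimum by $\mathrm{OPT}$.

The *backyard* of $p$ at timestep $k$ is $\{i:p\in D_{ik}\}$. In a *line instance*, every backyard is an interval of $[n]$. We call a line instance *nested* if

- any two backyards are disjoint, or one contains the other; and
- the $m$ backyards at each timestep are nonempty, pairwise disjoint and of equal size.

The *depth* of an instance is the largest number of distinct backyards that contain a common agent.

Both of our benchmarks follow from the algorithms of Elkind et al. [2025].

**Proposition 2.1.** *On instances with $m$ projects and depth at most $\kappa$, Min-Max has a polynomial-time $\min(m,\kappa)$-approximation.*

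*Proof.* Compute a fractional outcome that minimizes the maximum disutility. At each timestep, select a project of weight at least $1/m$. This multiplies each disutility by at most $m$.

Alternatively, use bipartite matching to minimize the largest number of times that any one nonempty set is the backyard of a selected project. This number is at most $\mathrm{OPT}$, and each agent belongs to at most $\kappa$ such sets. ∎

All our reductions are deterministic and start from a 3-CNF formula $\varphi$ of size $|\varphi|\ge2$. We write QP for deterministic quasi-polynomial time.

## 3 Building Instances on a Line

### 3.1 A Gap Problem Without Geometry

Let $X$ be a set of variables with values in $[M]$. A *literal* is a pair $(x,b)\in X\times[M]$. It is *true* under an assignment $\alpha:X\to[M]$ if $\alpha(x)=b$. A *constraint* is a tuple of literals, and we count its true literals with multiplicity.

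**Lemma 3.1.** *Let $M,g\ge2$ be integers, and let $\mu=1/M+3/g$. Given $\varphi$, one can compute in time $|\varphi|^{\mathrm{poly}(M,g)}$ a set of variables $X$, a power of two $r$ with $2\le r\le\mathrm{poly}(g)$, and a nonempty set $\mathcal C$ of constraints of length $r$ such that:*

1. *if $\varphi$ is satisfiable, some assignment makes at most $\mu r$ literals true in every constraint;*
2. *if $\varphi$ is unsatisfiable, every assignment makes all $r$ literals true in some constraint.*

For fixed parameters, a gap of this kind is known [Austrin et al., 2017; Brandts et al., 2021]. Since we also need the dependence on $M$ and $g$, we give a direct proof in Appendix A.

### 3.2 Stacking Layers

We divide the line into disjoint stretches, which we call *tracks*. Let $V$ be the set of tracks.

**Definition 3.2 (Layer).** A *layer* consists of a set of *jobs* and a nonempty set of *tests*. Each job has its own $m$ *options*, and each option lies on a track. A test $\theta$ assigns to each track $a$ a value $\theta(a)$, which is either an option on $a$ or the symbol $\bot$.

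Consider $h$ layers, where layer $t$ has option set $Y_t$ and test set $\Theta_t$. A *history* is a sequence $(\theta_1,\dots,\theta_t)\in\Theta_1\times\dots\times\Theta_t$, with $0\le t\le h$. The *stack* of these layers is the following instance.

- **Agents.** There is one agent for each word $(a,y_1,\theta_1,\dots,y_h,\theta_h)$, where $a\in V$, $y_t\in Y_t\cup\{\bot\}$ and $\theta_t\in\Theta_t$. The agents are ordered lexicographically.
- **Timesteps.** For each $t\in[h]$, there is one timestep for each history $(\theta_1,\dots,\theta_{t-1})$ and each job of layer $t$. Its $m$ projects are the options of that job.
- **Backyards.** At such a timestep, the backyard of an option $y$ on track $a$ consists of all words that begin with
$$\big(a,\ \theta_1(a),\theta_1,\ \dots,\ \theta_{t-1}(a),\theta_{t-1},\ y\big).\tag{1}$$

In other words, each test reserves a private stretch inside every option that it names, and the next layer is played afresh on these stretches.

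Fix an outcome and a history. We say that track $a$ is *hit at layer $t$* if $\theta_t(a)$ is an option that the outcome selects after the history $(\theta_1,\dots,\theta_{t-1})$.

**Lemma 3.3.** *The stack is a nested line instance of depth at most $h$. Every outcome satisfies the following.*

1. *If a track is hit $\lambda$ times along a history of length $h$, then some agent has disutility $\lambda$.*
2. *Suppose that, whenever an option is selected after a history, its track has been hit at most $\lambda$ times along that history. Then every agent has disutility at most $\lambda+1$.*

*Proof.* The words with a given prefix form a nonempty lexicographic interval. Two such intervals are nested or disjoint, and distinct prefixes of the same length give disjoint intervals of the same size. The prefix (1) determines both the timestep and the project. Hence an agent lies in at most one backyard per layer.

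For the first claim, take the agent $(a,\theta_1(a),\theta_1,\dots,\theta_h(a),\theta_h)$. She disapproves a selected project of layer $t$ exactly when $a$ is hit at layer $t$.

For the second claim, take an agent with positive disutility. Let $t$ be the last layer in which she disapproves a selected option $y$. Her word begins with (1). Thus, her disutility from earlier layers is the number of hits on $a$ along $(\theta_1,\dots,\theta_{t-1})$, which is at most $\lambda$. ∎

In both reductions below, each option *asserts* a literal of the system from Lemma 3.1.

## 4 Bounded Depth

We begin with the easier parameter, for which we may use as many projects as we like.

**Theorem 4.1.** *For every fixed $\kappa\ge2$, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}=\kappa$ on nested line instances of depth at most $\kappa$.*

*Proof.* Apply Lemma 3.1 with $M=2\kappa^2$ and $g=6\kappa^2$, so that $\mu=1/\kappa^2$. Let $V=\mathbb Z_r$, and index the literals of each constraint by $\mathbb Z_r$. Put $z=\lfloor(\kappa-1)\mu r\rfloor+1\le r$.

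We stack $\kappa$ copies of the following layer.

- A job is a tuple $(x,A_1,\dots,A_M)$, where $x\in X$ and each $A_b$ is a set of $z$ tracks. For each $b\in[M]$ and $a\in A_b$, it has an option on $a$ that asserts $(x,b)$.
- A map $\theta$ is a test if there are a constraint $C\in\mathcal C$ and a shift $\sigma\in\mathbb Z_r$ such that each $\theta(a)$ is either $\bot$ or an option on $a$ that asserts $C_{a+\sigma}$.

For fixed $\kappa$, the stack can be built in polynomial time. By Lemma 3.3, $1\le\mathrm{OPT}\le\kappa$.

Suppose that $\varphi$ is satisfiable, and let $\alpha$ be the assignment from Lemma 3.1. We define an outcome layer by layer, selecting only options whose literals are true under $\alpha$. Each test then hits at most $\mu r$ tracks. Hence fewer than $z$ tracks are hit along any history of length less than $\kappa$. For the job $(x,A_1,\dots,A_M)$, we can therefore select an option that asserts $(x,\alpha(x))$ on a track that has not been hit. By Lemma 3.3, $\mathrm{OPT}=1$.

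Now suppose that $\varphi$ is unsatisfiable. Fix an outcome and a history of length less than $\kappa$. Let $Z(x,b)$ be the set of tracks on which no option asserting $(x,b)$ is selected after this history.

For each $x$, there is a value $\beta(x)$ with $|Z(x,\beta(x))|\le z-1$. Otherwise, some job would have $A_b\subseteq Z(x,b)$ for every $b$, and none of its options would be selected.

Take a constraint $C$ whose literals are all true under $\beta$. For a uniformly random $\sigma$, the expected number of tracks $a$ with $a\in Z(C_{a+\sigma})$ is $\sum_j|Z(C_j)|/r\le z-1$. Thus, some test hits all but at most $z-1$ tracks.

Extending the history in this way $\kappa$ times, we miss at most $\kappa(z-1)<r$ tracks in total. Some track is hit at every layer, so $\mathrm{OPT}=\kappa$. ∎

## 5 Bounded Number of Projects

We now state our main results.

**Theorem 5.1.** *For every fixed $m\ge2$ and $\varepsilon>0$, it is NP-hard to approximate Min-Max within $m-\varepsilon$ on nested line instances with $m$ projects.*

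**Theorem 5.2.** *There is a constant $\delta>0$ such that the following holds unless $\mathrm{NP}\subseteq\mathrm{QP}$. Let $m(n)$ be an integer function, computable in time $\mathrm{poly}(n)$, with $2\le m(n)\le(\log n)^\delta$ for all large $n$. Then no polynomial-time algorithm approximates Min-Max within $m(n)-(\log n)^{-\delta}$ on nested line instances with $n$ agents, $m(n)$ projects and at most $n$ timesteps.*

In Section 4, a job could assert each value on many tracks. We can now afford only one option per value. If that option lies on an overloaded track, the intended outcome must assert a *false* literal somewhere else. We need an arrangement of the tracks under which this causes little harm.

### 5.1 Arranging the Tracks

In layer $t$, track $a$ will be responsible for position $c_t(a)$ of a constraint. The options of a job will lie within one set of tracks, which we call a *cloud*.

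**Lemma 5.3.** *Let $m,g\ge2$, let $r\ge2$ be a power of two, and put $s=rg^2$. In time $\mathrm{poly}(m,g,r)$, one can construct a set $V$, an integer $h\ge2g$ and, for each $t\in[h]$, a map $c_t:V\to[r]$ and a family of subsets of $V$, the clouds of layer $t$, with the following properties.*

- **(Mixing)** *For every $t$ and all sets $Z_1,\dots,Z_m\subseteq V$ of size at least $|V|/(gr)$, some cloud of layer $t$ contains distinct elements $a_1\in Z_1,\dots,a_m\in Z_m$.*
- **(Sparsity)** *Any two distinct elements of $V$ share a cloud in at most $h/(gs)$ layers.*
- **(Balance)** *For every $\mu\ge0$ and all sets $I_1,\dots,I_h\subseteq[r]$ of size at most $\mu r$, fewer than $s$ elements $a\in V$ satisfy $|\{t:c_t(a)\in I_t\}|\ge(\mu+1/g)h$.*

The clouds are lines of a finite affine plane, in a small set of directions that changes from layer to layer. The proof is in Appendix B.

### 5.2 The Reduction

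Both theorems follow from one gap reduction.

**Proposition 5.4.** *Given $\varphi$ and integers $m,g\ge2$, one can compute in time $|\varphi|^{\mathrm{poly}(m,g)}$ a positive integer $h$ and a nested line instance with $m$ projects such that:*

1. *if $\varphi$ is satisfiable, then $\mathrm{OPT}\le(1/m+6/g)h$;*
2. *if $\varphi$ is unsatisfiable, then $\mathrm{OPT}\ge(1-1/g)h$.*

*Proof.* Apply Lemma 3.1 with $M=m$ to obtain $X$, $r$ and $\mathcal C$, and let $\mu=1/m+3/g$. Then apply Lemma 5.3, and use $V$ as the set of tracks. For $t\in[h]$, define layer $t$ as follows.

- A job is a tuple $(x,a_1,\dots,a_m)$, where $x\in X$ and $a_1,\dots,a_m$ are distinct tracks in a common cloud of layer $t$. Its $b$-th option lies on $a_b$ and asserts $(x,b)$.
- A map $\theta$ is a test if there is a constraint $C\in\mathcal C$ such that each $\theta(a)$ is either $\bot$ or an option on $a$ that asserts $C_{c_t(a)}$. For each test, we fix one such constraint $C(\theta)$.

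Our instance is the stack of these layers. A layer has at most $m|X||V|^m$ options, and therefore at most $(m|X||V|^m+1)^{|V|}$ tests. Since $|V|$ and $h$ are polynomial in $m$ and $g$, the stack can be built in the stated time.

**Unsatisfiable formulas.** Fix an outcome. We build a history one test at a time, so that each test hits at least $(1-1/g)|V|$ tracks.

Suppose that $\theta_1,\dots,\theta_{t-1}$ have been chosen. Let $Z(x,b)$ be the set of tracks on which no option asserting $(x,b)$ is selected after this history. We claim that each variable $x$ has a value $\beta(x)$ with
$$|Z(x,\beta(x))|<\frac{|V|}{gr}.\tag{2}$$
Otherwise, Mixing gives a job $(x,a_1,\dots,a_m)$ with $a_b\in Z(x,b)$ for every $b$. The outcome selects one of its options, say the $b$-th. This contradicts $a_b\in Z(x,b)$.

By Lemma 3.1, some constraint $C$ has all its literals true under $\beta$. By (2), the set $Z(C_1)\cup\dots\cup Z(C_r)$ contains fewer than $|V|/g$ tracks. For each track $a$ outside this set, let $\theta_t(a)$ be a selected option on $a$ that asserts $C_{c_t(a)}$. For the remaining tracks, let $\theta_t(a)=\bot$. This test hits at least $(1-1/g)|V|$ tracks.

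After $h$ layers, the average track has been hit at least $(1-1/g)h$ times. By Lemma 3.3, some agent has at least this disutility.

**Satisfiable formulas.** Let $\alpha$ be the assignment from Lemma 3.1. For a test $\theta$, let $I(\theta)\subseteq[r]$ be the set of positions of $C(\theta)$ whose literals are true under $\alpha$. Then $|I(\theta)|\le\mu r$.

The *counter* of track $a$ after a history $(\theta_1,\dots,\theta_t)$ is
$$|\{t'\le t:\ c_{t'}(a)\in I(\theta_{t'})\}|.$$
Put $H=(\mu+1/g)h$, and call a track *saturated* if its counter is at least $H$.

We define an outcome as follows. After a given history, consider the job $(x,a_1,\dots,a_m)$. If the track $a_{\alpha(x)}$ is not saturated, select option $\alpha(x)$; we call this selection *regular*. Otherwise, select any other option; we call this selection *diverted*.

Fix a history of length $h$, and let $S$ be the set of tracks that are saturated at its end. By Balance, $|S|<s$. Counters never decrease, so every track that is saturated after a prefix of this history belongs to $S$. We bound the two kinds of hits on an arbitrary track $a$.

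- *Regular hits.* Suppose that a regular selection hits $a$ at layer $t$. The counter of $a$ was below $H$ before this layer. The option $\theta_t(a)$ asserts a true literal, so $c_t(a)\in I(\theta_t)$ and the counter increases. Hence there are at most $H+1$ such hits.
- *Diverted hits.* Suppose that a diverted selection for the job $(x,a_1,\dots,a_m)$ hits $a$ at layer $t$. Then $a_{\alpha(x)}$ belongs to $S\setminus\{a\}$ and shares a cloud of layer $t$ with $a$. By Sparsity, each member of $S\setminus\{a\}$ accounts for at most $h/(gs)$ layers. Hence there are at most $h/g$ such hits.

Every history extends to one of length $h$, so no track is ever hit more than $H+1+h/g$ times. By Lemma 3.3 and $h\ge2g$, every agent has disutility at most
$$H+\frac hg+2=\Big(\frac1m+\frac5g\Big)h+2\le\Big(\frac1m+\frac6g\Big)h.\qquad∎$$

### 5.3 Deriving the Thresholds

Let $q$ be a positive integer, and apply Proposition 5.4 with $g=7m^2q$. Then
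$$\Big(m-\frac1q\Big)\Big(\frac1m+\frac6g\Big)\le1-\frac{7m}g+\frac{6m}g<1-\frac1g .$$
Thus, an $(m-1/q)$-approximate outcome reveals whether $\varphi$ is satisfiable. There is an absolute constant $K$ such that the running time of the reduction, and hence the numbers of agents and timesteps, are at most $|\varphi|^{(mq)^K}$.

*Proof of Theorem 5.1.* Take $q=\lceil1/\varepsilon\rceil$. For fixed $m$ and $\varepsilon$, the reduction runs in polynomial time. ∎

*Proof of Theorem 5.2.* Let $\delta=1/(8K)$. Given $\varphi$, put $L=\lceil\log|\varphi|\rceil$, $n=2^{L^2}$, $m=m(n)$ and $q=\lceil(\log n)^\delta\rceil$. For large $L$, we have $mq\le2L^{4\delta}$, and so $(mq)^K\le2^K\sqrt L\le L$. The instance therefore has at most $n$ agents and at most $n$ timesteps.

Append agents who disapprove nothing until there are exactly $n$ agents. Since $m-(\log n)^{-\delta}\le m-1/q$, an algorithm as in the theorem would decide satisfiability in time $2^{O(L^2)}$. ∎

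## 6 Machine Minimization

A set of time intervals can be run on $\lambda$ machines if and only if no point lies in more than $\lambda$ of them. Identify agent $i$ with the time slot $[i,i+1)$, timesteps with jobs, and backyards with the listed intervals. Min-Max on a line then becomes discrete machine minimization. In a nested instance, each job has a single processing time and $m$ possible starting times.

Conversely, a scheduling instance becomes a line instance if we create one agent for each segment between consecutive interval endpoints. Lists with fewer than $m$ intervals can be filled up by repetition.

**Corollary 6.1.** *Consider discrete machine minimization with $\ell$ jobs.*

1. *For every fixed $m\ge2$, instances with at most $m$ intervals per job admit a polynomial-time $m$-approximation, and every smaller constant ratio is NP-hard to achieve.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, there is no polynomial-time $O((\log\ell)^{\delta/2})$-approximation, where $\delta$ is the constant from Theorem 5.2.*

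*Both lower bounds hold even if any two intervals are nested or disjoint, and all intervals of each job have the same length.*

*Proof.* The first claim follows from Proposition 2.1 and Theorem 5.1. For the second, apply Theorem 5.2 with $m(n)=\lfloor(\log n)^\delta\rfloor$. As $\ell\le n$, a ratio of $O((\log\ell)^{\delta/2})$ is at most $m(n)-1$ for large $n$. ∎

## 7 Conclusion

We determined the approximability of egalitarian temporal voting over public chores on a line, for every fixed number of projects and for every fixed depth. Assuming $\mathrm P\ne\mathrm{NP}$, the best ratios are $m$ and $\kappa$, respectively. Both are attained by algorithms that ignore where the agents live.

We have not determined the best ratio as a function of $n$ alone, and we made no attempt to optimize $\delta$. It would be interesting to know how large $m$ must be before a line becomes easier than the unrestricted problem, and what the threshold is when $m$ and $\kappa$ are bounded together. Finally, our instances use backyards of very different sizes at different timesteps. Bounding the ratio between these sizes is a natural next restriction.

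# Appendix

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 3.1

A *Label Cover* instance consists of a bipartite graph $(U,W,E)$, label sets $A$ and $B$, and a map $\pi_{uw}:A\to B$ for each edge $uw$. A labeling gives each $u\in U$ a label $y_u\in A$ and each $w\in W$ a label $y_w\in B$. It satisfies the edge $uw$ if $\pi_{uw}(y_u)=y_w$.

We use the following standard consequence of the PCP theorem and parallel repetition [Arora and Safra, 1998; Arora et al., 1998; Raz, 1998], in the regular form of Feige [1998].

**Theorem A.1.** *Given $\varphi$ and an integer $g\ge2$, one can compute in time $|\varphi|^{O(\log g)}$ a Label Cover instance in which every $w\in W$ has the same degree $\Delta$, and $\Delta,|A|,|B|\le\mathrm{poly}(g)$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $1/g^2$ fraction of the edges.*

**Construction.** As in the long code [Bellare et al., 1998], we have a variable $(u,F)$ for each $u\in U$ and each function $F:A\to[M]$. Let $r$ be the least power of two with $r\ge g^2\Delta|A|$.

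A *local labeling at $w$* gives a label $y_u\in A$ to each neighbor $u$ of $w$, so that all the values $\pi_{uw}(y_u)$ are equal. It assigns the value $F(y_u)$ to each variable $(u,F)$ of these neighbors.

For each $w\in W$, consider the $r$-tuples of literals over the variables of its neighbors. We put such a tuple in $\mathcal C$ if every local labeling at $w$ makes at most $\mu r$ of its literals true. Exhaustive enumeration takes time $|\varphi|^{\mathrm{poly}(M,g)}$. The set $\mathcal C$ is nonempty, since the literal $((u,F),2)$ with $F\equiv1$ is false under every local labeling.

If $\varphi$ is satisfiable, take a labeling that satisfies all edges, and set $\alpha(u,F)=F(y_u)$. This proves the first claim.

For the second claim, suppose that $\varphi$ is unsatisfiable, and fix an assignment $\beta$.

**Step 1: short lists.** We show that each $u\in U$ has a distribution $\nu_u$ over functions $F$ such that the list
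$$\Lambda_u=\Big\{y\in A:\ \Pr_{F\sim\nu_u}\big[F(y)=\beta(u,F)\big]>\frac1M+\frac1g\Big\}$$
has fewer than $g$ elements. This is immediate if $|A|<g$.

Otherwise, let $\mathcal P$ be the nonempty polytope of distributions on $A$ that give each label probability at most $1/g$. Given $\rho\in\mathcal P$, divide $A$ into $M$ parts by adding each label in turn to a part of least current mass. Every part ends with mass at most $1/M+1/g$. Let $F$ map each label to the index of its part. Whatever the value of $\beta(u,F)$, we have
$$\Pr_{y\sim\rho}\big[F(y)=\beta(u,F)\big]\le\frac1M+\frac1g .$$
By the minimax theorem, a single distribution $\nu_u$ over functions achieves this bound in expectation for all $\rho\in\mathcal P$. If $\Lambda_u$ contained $g$ labels, the uniform distribution on them would violate the bound.

**Step 2: a vertex where the lists disagree.** We show that some $w\in W$ has the following property: each label in $B$ belongs to $\pi_{uw}(\Lambda_u)$ for at most $\Delta/g$ neighbors $u$.

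Otherwise, give each $w$ a label that violates this property. Give each $u$ a uniformly random label from $\Lambda_u$, or an arbitrary label if the list is empty. The expected fraction of satisfied edges then exceeds $1/g^2$, contradicting Theorem A.1.

**Step 3: a constraint with all literals true.** Fix $w$ as in Step 2. Sample a literal by choosing a uniformly random neighbor $u$ of $w$, drawing $F\sim\nu_u$, and taking $((u,F),\beta(u,F))$. This literal is always true under $\beta$.

Now fix a local labeling at $w$. Its labels have a common projection, so by Step 2 we have $y_u\in\Lambda_u$ for at most a $1/g$ fraction of the neighbors. Hence the local labeling makes the sampled literal true with probability at most $1/M+2/g=\mu-1/g$.

Sample $r$ literals independently. By Hoeffding's inequality, the local labeling makes more than $\mu r$ of them true with probability at most $e^{-2r/g^2}\le e^{-2\Delta|A|}$. There are at most $|A|^\Delta<e^{2\Delta|A|}$ local labelings at $w$. By the union bound, the sampled tuple belongs to $\mathcal C$ with positive probability. All its literals are true under $\beta$. ∎

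## B Omitted Proofs in Section 5

### B.1 Proof of Lemma 5.3

Let $R=5mgr$, and let $Q$ be the least power of two with $Q\ge Rgs$. Let $V$ be the field with $Q^2$ elements, viewed as a plane over its subfield with $Q$ elements. This plane has $Q+1$ directions. Each line has $Q$ points, and two lines with different directions meet in exactly one point.

Fix $R$ directions, and call the lines in these directions *special*. Since $r\le Q$ and both are powers of two, we can also fix a map $c:V\to[r]$ that takes each value equally often.

Let $f_1,\dots,f_h$ be all the maps $a\mapsto ua+v$ with $u,v\in V$ and $u\ne0$. Thus $h=Q^2(Q^2-1)\ge2g$. Set $c_t=c\circ f_t$, and let the clouds of layer $t$ be the preimages of the special lines under $f_t$. The construction takes time $\mathrm{poly}(m,g,r)$.

For distinct $a,a'\in V$ and a uniformly random $t\in[h]$, the pair $(f_t(a),f_t(a'))$ is uniformly distributed over the ordered pairs of distinct points. We use this fact for Sparsity and Balance.

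**Mixing.** Since $f_t$ is a bijection, it suffices to prove the property for the special lines. We use the inner product $\langle\psi,\psi'\rangle=\mathbb E_{a\in V}[\psi(a)\psi'(a)]$.

Let $Z\subseteq V$ have density $\zeta\ge1/(gr)$, and put $\psi=\mathbf 1_Z-\zeta$. For $j\in[R]$, let $\psi_j(a)$ be the average of $\psi$ over the line through $a$ in the $j$-th direction. Then $\psi_j$ has mean zero, and $\langle\psi,\psi_j\rangle=\|\psi_j\|^2$.

The lines through a random point in two different directions are independent, so the functions $\psi_j$ are pairwise orthogonal. Expanding $\|\psi-\sum_j\psi_j\|^2\ge0$ gives $\sum_j\|\psi_j\|^2\le\|\psi\|^2\le\zeta$. Hence a uniformly random special line $G$ satisfies
$$\mathbb E\Big[\Big(\frac{|G\cap Z|}Q-\zeta\Big)^2\Big]\le\frac\zeta R .$$
By Chebyshev's inequality, the probability that $|G\cap Z|<\zeta Q/2$ is at most $4/(\zeta R)\le4/(5m)$. Moreover, $\zeta Q/2\ge R/(2gr)\ge m$.

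By the union bound, some special line contains at least $m$ points of each of $Z_1,\dots,Z_m$. We can then choose distinct representatives greedily.

**Sparsity.** For distinct $a,a'$ and a random $t$, the direction of $f_t(a)-f_t(a')$ is uniform. The two points therefore share a cloud with probability $R/(Q+1)\le1/(gs)$.

**Balance.** Let $S\subseteq V$ be any set of $s$ points. For $j\in[r]$, let $\omega_t(j)$ be the fraction of points $a\in S$ with $c_t(a)=j$. For a random $t$, two distinct points have the same value of $c_t$ with probability $(Q^2/r-1)/(Q^2-1)\le1/r$. Therefore
$$\mathbb E_t\sum_{j\in[r]}\Big(\omega_t(j)-\frac1r\Big)^2=\mathbb E_t\sum_{j\in[r]}\omega_t(j)^2-\frac1r\le\frac1s+\Big(1-\frac1s\Big)\frac1r-\frac1r<\frac1s .$$
Using $|I_t|\le\mu r$ and the Cauchy–Schwarz inequality, we obtain
$$\mathbb E_t\sum_{j\in I_t}\omega_t(j)<\mu+\sqrt{\frac rs}=\mu+\frac1g .$$
The left-hand side is the average of $|\{t:c_t(a)\in I_t\}|/h$ over $a\in S$. Thus, every set of $s$ points contains a point with $|\{t:c_t(a)\in I_t\}|<(\mu+1/g)h$, as required. ∎
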